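# Optimal insertion orders for active-set recursions in convex isotonic regression on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex isotonic regression with generalized order restrictions on an $n$-node tree can be solved by inserting the edges one at a time and repairing the active set after each insertion. The known bound on the number of pivots is quadratic. We ask how this number depends on the order of insertion. If the inserted edges must stay connected, the quadratic bound is attained on every tree and in every order. Without that requirement, we determine for every tree, up to absolute constants, the best worst-case cost of an order chosen before the data are seen. It is $n\log n+\sum_u r_un_u$ for deterministic orders and $n\log n+\sum_u\sqrt{r_u}\,n_u$ for randomized ones, where $n_u$ is the size of the subtree at $u$ and $r_u$ is its rank by size among its siblings. A uniformly random order makes $O(n^{3/2})$ expected pivots on every instance, and this exponent is optimal.

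## 1 Introduction

Let $G=(V,E)$ be a directed tree with $n\ge2$ nodes. Our subject is the problem

$$\min_{x\in\mathbb R^V}\ \sum_{i\in V}f_i(x_i)+\sum_{(i,j)\in E}\lambda_{ij}(x_i-x_j)_++\sum_{(i,j)\in E}\mu_{ij}(x_j-x_i)_+,\tag{1}$$

with convex losses $f_i$ and coefficients $\lambda_{ij},\mu_{ij}\in[0,\infty]$. An infinite coefficient stands for an order constraint. Special cases include classical isotonic regression, generalized nearly isotonic optimization on a chain [14], and total variation on a tree [8]. For piecewise quadratic losses with a bounded number of pieces, the dynamic program of Kolmogorov, Pock and Rolínek [8], which extends that of Johnson [7], runs in $O(n\log n)$ time.

A second family of methods works with active sets. The pool-adjacent-violators algorithm (PAVA) [1] is such a method [4], and it changes its active set fewer than $n$ times. Yu and Xing [13] extended it to arborescences. For the full model (1), Chen, Li and Su [5] proposed the active-set based recursive approach (ASRA). It solves (1) on subtrees $G_1\subset\cdots\subset G_n=G$, adding one leaf at a time and following a one-parameter path of solutions. Stage $m$ takes at most $2m-1$ iterations, which gives $(n-1)^2$ in total. We know of no better bound for an active-set method on (1). The closest lower bound is due to Bento, Furmaniak and Ray [2], who showed that a different path, the regularization path of the weighted fused lasso on a chain, has $\Theta(n^2)$ segments in the worst case.

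The ASRA leaves the order of the edges free. Like an elimination order in sparse linear algebra, it can be chosen from the tree alone and reused for many data sets. *How much can be gained by choosing it well?*

We first show that no single order that grows one subtree, as in [5], gains more than a constant factor in the worst case, on any tree. However, the same repair step can join two subtrees, so the edges may be inserted in any order. Root $G$ anywhere, let $n_u$ be the size of the subtree at $u$, and give the children of each node the ranks $r_u=0,1,2,\dots$ in order of nonincreasing $n_u$. Put

$$\Psi_\gamma=\sum_{u\ne\text{root}}r_u^{\gamma}\,n_u .\tag{2}$$

Our main result is that the best deterministic order has worst-case cost $\Theta(n\log n+\Psi_1)$, and the best randomized order has worst-case expected cost $\Theta(n\log n+\Psi_{1/2})$. Some examples follow.

| Tree | Any fixed connected order | Best deterministic order | Best randomized order |
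|---|---|---|---|
| bounded degree | $n^2$ | $n\log n$ | $n\log n$ |
| complete $d$-ary | $n^2$ | $nd\log_d n$ | $n\sqrt d\,\log_d n$ |
| star | $n^2$ | $n^2$ | $n^{3/2}$ |

The square root comes from adapting the classical bound on the total influence of a monotone Boolean function [9]. The state of an edge is not monotone in the set of inserted edges, but on a tree the direction of each influence is predictable, and this is enough. We also use heavy paths [11] and Yao's principle [12]. The sum of the sizes of the merged components, an immediate upper bound on the cost up to a factor of two, is Dasgupta's clustering cost [6]. Random edge arrivals have been studied for matchings in [3].

Section 2 defines insertions and their cost. Section 3 constructs the orders and proves that they are optimal, and Section 4 concludes. The Appendix treats orders that may depend on the data and gives a small example.

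## 2 Preliminaries

For $(i,j)\in E$, put $c_{ij}=\lambda_{ij}$ and $c_{ji}=\mu_{ij}$, and regard $G$ as undirected from now on. A *branch* at a node $o$ is a component of $G-o$ together with its edge to $o$. We write $\operatorname{clip}(\alpha;a,b)=\min\{\max\{\alpha,a\},b\}$ and $\log=\log_2$. An *instance* is a choice of losses and coefficients satisfying the standing assumption of [5].

**Assumption 1.** All losses are strongly convex and differentiable on $\mathbb R$.

For $F\subseteq E$, let $x^F$ be the unique minimizer of

$$\sum_{i\in V}f_i(x_i)+\sum_{\{i,j\}\in F}\big[c_{ij}(x_i-x_j)_++c_{ji}(x_j-x_i)_+\big].\tag{3}$$

Its *active set* records the sign, in $\{-1,0,1\}$, of $x_i^F-x_j^F$ on each edge of $F$. Components always refer to the forest $(V,F)$.

We recall the message recursion of [7, 8]. Root $G$ at $o$ and define, from the leaves upward,

$$g_v(\alpha)=f_v'(\alpha)+\sum_{u\text{ child of }v,\ \{v,u\}\in F}\operatorname{clip}\big(g_u(\alpha);-c_{uv},c_{vu}\big).\tag{4}$$

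Each $g_v$ is a continuous increasing bijection of $\mathbb R$. We set $g_v^{-1}(\pm\infty)=\pm\infty$.

**Lemma 1.** *We have $x_o^F=g_o^{-1}(0)$. If $\{v,u\}\in F$ and $u$ is a child of $v$, then*

$$x_u^F=\operatorname{clip}\big(x_v^F;\ g_u^{-1}(-c_{uv}),\ g_u^{-1}(c_{vu})\big).\tag{5}$$

*Proof.* Let $\Phi_u(\alpha)$ be the least cost, given $x_u=\alpha$, of the part of the component of $u$ that lies at or below $u$. Suppose inductively that $\Phi_u'=g_u$ for the children of $v$. The function $\Phi_u(y)+c_{vu}(\alpha-y)_++c_{uv}(y-\alpha)_+$ is minimized over $y$ by the right side of (5) with $x_v^F=\alpha$. Its minimum is differentiable in $\alpha$, and the derivative is the corresponding summand in (4). Hence $\Phi_v'=g_v$. ∎

**Lemma 2.** *Let $\{v,u\}\in F$ lie in the component of $o$, with $v$ the parent. Then $x_u^F$ and $\operatorname{sign}(x_v^F-x_u^F)$ are nondecreasing functions of $x_o^F$. These functions depend only on the losses, coefficients and edges of $F$ in the branch at $o$ containing $u$. Adding $-tx_o$ to (3) leaves them unchanged and gives $x_o=g_o^{-1}(t)$.*

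*Proof.* Compose (5) along the path from $o$, and note that $\alpha-\operatorname{clip}(\alpha;a,b)$ is nondecreasing in $\alpha$. The added term only replaces $g_o$ by $g_o-t$. ∎

We now describe the *insertion* of an edge $e=\{i,j\}\notin F$. Let $x(t)$ minimize (3) with the term $-t(x_i-x_j)$ added. Then $x(0)=x^F$. By the KKT conditions [5, Lemma 2], $x(t^*)=x^{F\cup\{e\}}$, where $t^*$ is the multiplier of $e$. The insertion follows $x(t)$ from $0$ to $t^*$. When $j$ is isolated, this is the *generate* subroutine of the ASRA. In general, the formulas of [5, Proposition 2] apply to each of the two components.

A *pivot* is a passage of the sign of an edge of $F$ between $0$ and $\pm1$. A *breakpoint* is a value of $t$ at which some pivot occurs. By Lemma 2, every sign is monotone during an insertion. Thus each edge pivots at most twice, and the number of pivots is the $\ell_1$ distance between the old and the new active set on $F$.

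The *cost* of an order of $E$, starting from $F=\emptyset$, is $n-1$ plus the total number of pivots. Adding a leaf to an $m$-node tree contributes at most $1+2(m-1)=2m-1$, the same bound as in [5]. Define

$$D(G)=\min_{\text{orders}}\ \max_{\text{instances}}\ \text{cost},\qquad R(G)=\min_{\text{distributions on orders}}\ \max_{\text{instances}}\ \mathbb E[\text{cost}].$$

Our upper bounds count pivots, while our lower bounds count only breakpoints. One iteration of the ASRA covers an interval of $t$ with no breakpoint in its interior, so the lower bounds also apply to its iteration count.

## 3 Choosing the insertion order for problem (1)

### 3.1 Random insertions

An edge can pivot up to $2k$ times during $k$ insertions. Shuffling the insertions reduces this to $O(\sqrt k)$.

**Proposition 1.** *Fix an instance and disjoint sets $F_0,S\subseteq E$ with $|S|=k$. Starting from $F_0$, insert $S$ in uniformly random order. Then each edge of $F_0\cup S$ makes at most $\pi\sqrt{2k}$ pivots in expectation. In particular, a uniformly random order of $E$ makes at most $\pi\sqrt2\,n^{3/2}$ expected pivots.*

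*Proof.* Fix $e=\{i,j\}\in F_0\cup S$. For $\omega\in\{0,1\}^{S\setminus\{e\}}$, let $F(\omega)=F_0\cup\{e\}\cup\{d:\omega_d=1\}$, and let $\varphi(\omega)$ be the indicator of $x_i^{F(\omega)}>x_j^{F(\omega)}$.

Generate the order by independent uniform times $\tau_d\in[0,1]$, and put $\omega_d(p)=\mathbf 1[\tau_d\le p]$. Each pivot of $e$ is a jump of $p\mapsto\varphi(\omega(p))$ or of the analogous function with $i$ and $j$ exchanged. Let $\partial_d\varphi$ be the change in $\varphi$ when $\omega_d$ goes from $0$ to $1$. Conditioning on $\tau_d=p$ shows that the expected number of jumps of $\varphi$ is

$$\int_0^1\sum_d\mathbb E_p|\partial_d\varphi|\,dp,\tag{6}$$

where the $\omega_d$ are independent Bernoulli$(p)$ variables under $\mathbb E_p$. We may assume $c_{ij}<\infty$, since otherwise $\varphi\equiv0$.

Split $S\setminus\{e\}$ into the sets $S_i$ and $S_j$ on the two sides of $e$. Root $G$ at $i$ and condition on the coordinates in $S_j$. Then $\beta=g_j^{-1}(c_{ij})$ is fixed, and Lemma 1 gives

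$$\varphi=\mathbf 1[x_i>\beta]=\mathbf 1[g_i(\beta)<0].$$

For $d=\{v,u\}\in S_i$ with $u$ the child, let $s_d=1$ if $g_u(\beta)\le0$, and $s_d=-1$ otherwise. Switching $d$ on adds a term to $g_v(\beta)$ that is nonpositive in the first case and nonnegative in the second. By (4), $g_i(\beta)$ is nondecreasing in $g_v(\beta)$. Therefore $|\partial_d\varphi|=s_d\,\partial_d\varphi$.

The sign $s_d$ depends only on the coordinates of edges strictly below $d$. Put $X_d=s_d(\omega_d-p)$. Averaging over $\omega_d$ first gives

$$\mathbb E_pX_d=0,\qquad\mathbb E_pX_d^2=p(1-p),\qquad\mathbb E_p[\varphi X_d]=p(1-p)\,\mathbb E_p|\partial_d\varphi|.$$

Of two distinct edges $d,d'\in S_i$, at least one, say $d$, is not below the other. Then $s_dX_{d'}$ does not depend on $\omega_d$, so $\mathbb E_p[X_dX_{d'}]=0$. The Cauchy–Schwarz inequality now yields

$$\sum_{d\in S_i}\mathbb E_p|\partial_d\varphi|=\frac{\mathbb E_p\big[(\varphi-\frac12)\sum_{d\in S_i}X_d\big]}{p(1-p)}\le\frac12\sqrt{\frac{|S_i|}{p(1-p)}}.$$

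For $S_j$, root $G$ at $j$ and condition on $S_i$. Then $\varphi=\mathbf 1[g_j(\beta)>0]$ with $\beta=g_i^{-1}(-c_{ij})$, and the same argument applies with the signs $s_d$ reversed.

We have $\sqrt{|S_i|}+\sqrt{|S_j|}\le\sqrt{2k}$ and $\int_0^1(p(1-p))^{-1/2}dp=\pi$. So (6) is at most $\frac\pi2\sqrt{2k}$. Adding the same bound with $i$ and $j$ exchanged completes the proof. ∎

### 3.2 The *build* subroutine

Fix a root and ranks as in (2). A child $u$ is *heavy* if $r_u=0$ and *light* otherwise. The subtree of a light child has less than half the size of its parent's subtree. Hence every path from the root contains at most $\log n$ light nodes, and

$$\sum_{u\text{ light}}n_u\le n\log n.\tag{7}$$

For $h=1,2,4,\dots$, the *group* $(v,h)$ consists of the children $u$ of $v$ with $h\le r_u<2h$. We consider only nonempty groups. If $I$ is a path that follows heavy children, let $V(I)$ consist of the nodes of $I$ and the subtrees of their light children.

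> **Algorithm 1.** Call *build*(root).
>
> *build*$(v_1)$: let $P$ be the path from $v_1$ through heavy children down to a leaf.
> 1. Call *build*$(u)$ for every light child $u$ of a node of $P$.
> 2. For each $v\in P$, take the groups $(v,h)$ in decreasing order of $h$, and insert the edges from $v$ to each group. Within a group, use any order (deterministic version) or a uniformly random order (randomized version).
> 3. Call *join*$(P)$.
>
> *join*$(I)$: if $I$ has at most one node, return. Otherwise choose $v\in I$ such that each of the two parts $I'$ of $I-v$ has $|V(I')|\le|V(I)|/2$. Call *join* on both parts, and then insert the edges of $I$ at $v$.

**Proposition 2.** *On every instance, the deterministic version costs at most $n+8n\log n+4\Psi_1$. The randomized version costs at most $n+8n\log n+16\Psi_{1/2}$ in expectation.*

*Proof.* A nontrivial call *join*$(I)$ itself makes at most two insertions, both inside $V(I)$, and so at most $4|V(I)|$ pivots. The sets $V(I)$ containing a given node are nested. From one to the next the size at least halves, unless we pass to another path $P$, which happens at most $\log n$ times. So each node lies in at most $2\log n$ of these sets, and Step 3 contributes at most $8n\log n$ pivots overall.

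While the group $(v,h)$ is processed, at most $\sum_{u:\,r_u\ge h}n_u$ edges can pivot, where the sum runs over children of $v$. The group has at most $h$ members. Each of these edges therefore pivots at most $2h$ times, and at most $\pi\sqrt{2h}$ times in expectation in the randomized version, by Proposition 1. Summing over the powers of two $h\le r_u$ gives at most $4r_u$ and $16\sqrt{r_u}$, respectively. ∎

### 3.3 A family of hard instances

All instances in the rest of this section have losses $f_i(x)=\frac12(x-y_i)^2$.

Let $T$ be a tree with at most $n$ nodes, and let $U$ be a nonempty connected set of nodes. We call the nodes of $U$ *rigid* and the others *passive*. Each edge inside $U$ gets two infinite coefficients, which forces equality. For a passive node $w$, let $w^-$ be its neighbor toward $U$, and impose $x_{w^-}\le x_w$ with no further penalty.

The responses $y_i$ on $U$ will be chosen below. Write $Y(C)=\sum_{i\in C\cap U}y_i$. Once they are chosen, take $\varepsilon>0$ such that $n\varepsilon$ is smaller than every positive value of $Y$. Give the passive nodes distinct responses in $(0,\varepsilon]$ that increase along paths leading away from $U$.

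**Lemma 3.** *Suppose an insertion joins components $A$ and $B$ that both meet $U$, and exactly one of $Y(A)$ and $Y(A\cup B)$ is positive. Then it has at least $|A\setminus U|$ breakpoints.*

*Proof.* If a component $C$ meets $U$, its rigid nodes share a value $\xi$. Given $\xi$, the optimal passive values are $x_w=\max\{\xi,y_w\}$. Hence $\xi$ solves

$$|C\cap U|\,\xi+\sum_{w\in C\setminus U}(\xi-y_w)_+=Y(C).$$

It follows that $\xi\le0$ if $Y(C)\le0$, and $\xi>\varepsilon$ if $Y(C)>0$.

The inserted edge lies inside $U$, because $U$ is connected. So $x_w=\max\{\xi,y_w\}$ holds on $A$ throughout the insertion, while $\xi$ moves continuously across $(0,\varepsilon]$. The edge $\{w^-,w\}$ has sign zero exactly when $\xi\ge y_w$, and the $y_w$ are distinct. ∎

Alternating signs, which also drive the lower bound in [2], can be forced along any given order.

**Lemma 4.** *Fix $U$ and an order. At each insertion inside $U$, name the two components $A$ and $B$ arbitrarily. There are responses on $U$ for which $Y(A)\,Y(A\cup B)<0$ at all these insertions.*

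*Proof.* Start with $y\equiv1$ on $U$ and go through the insertions in order. At each insertion inside $U$, multiply the responses on $B\cap U$ by $-2Y(A)/Y(B)$. This gives $Y(A\cup B)=-Y(A)$, so $Y$ stays nonzero on all components meeting $U$. Each earlier pair of components lies inside $B$ or is disjoint from $B$, so its inequality is preserved. ∎

This already settles the orders used by the ASRA.

**Proposition 3.** *Let $G$ be any tree with $n\ge6$, and put $k=\lfloor n/2\rfloor$. For every order whose initial segments are connected, some instance has at least $k(n-1-k)/6$ breakpoints.*

*Proof.* Let $o$ be a centroid of the tree formed by the first $k$ edges. Each branch at $o$ contains at most $(k+1)/2\le2k/3$ of these edges. We can therefore split the branches of $G$ at $o$ into two classes, each containing at least $k/3$ of them.

One class contains at least half of the remaining $n-1-k$ edges. Let $U$ consist of $o$ and the nodes of that class. Apply Lemma 4, with $A$ the growing subtree. By Lemma 3, each of the remaining insertions inside $U$ has at least $k/3$ breakpoints. ∎

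For general orders we choose $U$ at random. Fix a nonempty connected set $K$ in $T$, the *core*, and call the components of $T-K$ *limbs*. Let $m(C)$ be the number of limb nodes in $C$. An insertion is *exposed* if its components can be named $A$ and $B$ so that

- $A$ meets $K$, and $1\le m(B)\le m(A)$;
- the limbs meeting $B$ contain at most $m(A)/2$ nodes of $A$.

For a given order, let $W_\gamma$ be the sum of $m(A)^\gamma m(B)^{1-\gamma}$ over its exposed insertions.

**Lemma 5.** *(a) For every order, some instance has at least $W_1/8$ breakpoints. (b) There is a random instance, not depending on the order, on which every order has at least $W_{1/2}/36$ expected breakpoints.*

*Proof.* Form $U$ from $K$ by adding each limb independently with probability $1/2$. Consider an exposed insertion with $a=m(A)$ and $b=m(B)$. Let $b'$ count the rigid limb nodes of $B$. Let $Z$ count the passive nodes of $A$ in limbs that miss $B$. Then $Z$ and $b'$ are independent, and

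$$\mathbb EZ\ge a/4,\qquad\mathbb Eb'=b/2,\qquad\Pr(b'>0)\ge1/2.$$

(a) For each $U$, choose responses by Lemma 4. By Lemma 3, the insertion has at least $Z\,\mathbf 1[b'>0]$ breakpoints, and the mean of this number is at least $a/8$. Sum over the exposed insertions and take the best $U$.

(b) Put $y=0$ on $K$, and give the rigid limb nodes independent standard normal responses. Given $U$ with $b'>0$, the variables $Y(A)$ and $Y(B)$ are independent centered normals with variances $a'\le a$ and $b'$. Exactly one of $Y(A)$ and $Y(A\cup B)$ is positive with probability

$$\frac1\pi\arcsin\sqrt{\frac{b'}{a'+b'}}\ \ge\ \frac1\pi\sqrt{\frac{b'}{2a}}\ \ge\ \frac{b'}{\pi\sqrt{2ab}}.$$

This formula also holds when $a'=0$. By Lemma 3, the expected number of breakpoints is at least $\mathbb E[Zb']/(\pi\sqrt{2ab})\ge\sqrt{ab}/36$. ∎

Long paths need a separate construction.

**Lemma 6.** *On a chain there is a random instance such that, in every order, an insertion joining $A$ and $B$ has at least $(\max\{|A|,|B|\}-1)/8$ expected breakpoints.*

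*Proof.* Number the nodes $1,\dots,\ell$, and let $\zeta_0,\dots,\zeta_\ell$ be independent and uniform on $\{0,\ell^2\}$. Put

$$y_k=k+\zeta_{k-1}-\zeta_k,\qquad c_{k,k+1}=\infty,\qquad c_{k+1,k}=\zeta_k.$$

The penalties are linear on the feasible set. After completing squares, the problem on a component $\{p,\dots,q\}$ is ordinary isotonic regression with responses

$$k+\zeta_{p-1}\mathbf 1[k=p]-\zeta_q\mathbf 1[k=q].$$

Let $A=\{p,\dots,q\}$ and $B=\{q+1,\dots,q'\}$. With probability $1/8$ we have $\zeta_{p-1}=\zeta_{q'}=0$ and $\zeta_q=\ell^2$. Assume this event. Throughout the insertion, $x_k=\min\{k,x_q\}$ for $p\le k<q$. So the edge $\{k,k+1\}$ has sign zero exactly when $x_q\le k$.

Initially $x_q\le0$, since $\ell^2\ge\sum_{k\in A}k$. At the end $x_q=q$. This gives $|A|-1$ distinct breakpoints. By reflection, there are also at least $|B|-1$. ∎

### 3.4 Lower bounds on an arbitrary tree

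Instances on node-disjoint subtrees of $G$ can be combined by giving all other edges zero coefficients. Each subtree then behaves as it would alone under the induced order, and the breakpoint counts add.

We begin with the term $n\log n$.

**Lemma 7.** *Give each node of a tree mass $0$ or $1$, with total mass $M\ge1$, and let $s\ge1/2$. For any order, write $a\ge b$ for the masses joined by an insertion. Then the sum of $\sqrt{ab}$ over the insertions with $a\ge s$ is at least $\frac M2\ln\frac M{2s}$.*

*Proof.* Give a component of mass $a$ the potential $a\max\{0,\ln(a/2s)\}$. The total potential starts at zero and ends at no less than $M\ln(M/2s)$. An insertion with $a<s$ or $b=0$ leaves it unchanged. Any other insertion raises it by at most $a\ln(1+b/a)+b\ln(1+a/b)$. This is at most $2\sqrt{ab}$, since $\ln(1+z)\le\sqrt z$. ∎

**Proposition 4.** *For every tree with sufficiently many nodes, there is a random instance on which every order has $\Omega(n\log n)$ expected breakpoints.*

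*Proof.* Take the core $K=\{u:n_u>\sqrt n\}$. Every limb has at most $\sqrt n$ nodes.

Suppose $|K|\le n/2$. An insertion with $m(A)\ge m(B)\ge1$ and $m(A)\ge2\sqrt n$ is exposed. Indeed, $A$ meets two limbs and hence the core, and at most one limb meets both $A$ and $B$. Lemma 7 with $s=2\sqrt n$ gives $W_{1/2}\ge\frac n4\ln(\sqrt n/8)$, and Lemma 5(b) applies.

Suppose $|K|>n/2$. The rooted tree $K$ has fewer than $\sqrt n$ leaves, since their subtrees in $G$ are disjoint. So $K$ splits into fewer than $\sqrt n$ node-disjoint chains, of sizes $\ell_i$. Lemma 6 and Lemma 7 with $s=1/2$ give at least $\frac18\sum_i(\frac12\ell_i\ln\ell_i-\ell_i)$ expected breakpoints. By convexity, $\sum_i\ell_i\ln\ell_i\ge\frac n2\ln(\sqrt n/2)$. ∎

We turn to the term $\Psi_\gamma$, with $\gamma\in\{\frac12,1\}$. A node may be needed both as a limb node for its ancestors and as a core node for its descendants. The next lemma resolves this conflict at the price of a constant factor.

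Consider a family of node-disjoint subtrees, each with a core. If the parent of $u$ lies in the core of a member $T$, let $m_u$ be the number of limb nodes of $T$ in the subtree of $u$. Otherwise let $m_u=0$.

**Lemma 8.** *The family and its cores can be chosen so that $\sum_ur_u^\gamma m_u\ge\Psi_\gamma/16$.*

*Proof.* Define the *load* $L(w)$ as the sum of $r_u^\gamma$ over the non-root nodes $u$ on the path from the root to $w$, including $w$. Then $\sum_wL(w)=\Psi_\gamma$.

For $\theta\in\{1,2\}$, divide $(0,\infty)$ into *bands* $[\theta4^j,\theta4^{j+1})$, $j\in\mathbb Z$. Call a node in band $j$ *high* if its load is at least $2\theta4^j$. Every node of positive load is high for exactly one value of $\theta$. Fix $\theta$ so that the high nodes have total load at least $\Psi_\gamma/2$.

If $L(w)>0$, let $\operatorname{top}(w)$ be the nearest ancestor whose load lies below the band of $w$. For each node $o$, put

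$$T_o=\{o\}\cup\{w:\operatorname{top}(w)=o\}.$$

Loads are nondecreasing away from the root, so $T_o$ is a subtree rooted at $o$. Let its core consist of $o$ and the nodes of $T_o$ that are not high. This set is connected for the same reason.

Color $T_o$ by the parity of the number of applications of $\operatorname{top}$ that lead from $o$ to a node of load zero. A node $w$ can lie only in $T_w$ and $T_{\operatorname{top}(w)}$, which have different colors. Hence trees of one color are node-disjoint. Keep a color whose limb nodes have total load at least $\Psi_\gamma/4$.

Let $w$ be a limb node of a kept tree $T_o$, in band $j$, and let $w_0$ be the root of its limb. The contribution of $w$ to $\sum_ur_u^\gamma m_u$ is

$$L(w_0)-L(o)>2\theta4^j-\theta4^j>L(w)/4.$$

Summing over $w$ proves the lemma. ∎

**Proposition 5.** *For every order, the values $W_\gamma$ of the subtrees in Lemma 8 sum to at least $2^{-17}\Psi_\gamma-n\log n$.*

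*Proof.* For a group $(v,h)$, let $M_{v,h}$ be the sum of $m_u$ over its members, and let $\nu_{v,h}$ be their largest subtree size. Lemma 8 gives $\sum h^\gamma M_{v,h}\ge\Psi_\gamma/32$. Call a group *large* if $h\ge2^{10}$. By (7),

$$\sum_{\text{large}}h^\gamma M_{v,h}\ge\Psi_\gamma/32-2^{10}n\log n.\tag{8}$$

At least $h/2$ children of $v$ have rank in $(h/2,h]$, and each of them has $n_u\ge\nu_{v,h}$. Therefore

$$\sum_{(v,h)}h^{1+\gamma}\nu_{v,h}\le4\Psi_\gamma.\tag{9}$$

Now work in one subtree of the family, with the induced order. At each insertion, let $A$ be the component on the root side of the edge and $B$ the other one.

Consider a large group $(v,h)$ with $v$ in the core. The $M_{v,h}$ limb nodes that it counts reach the component of $v$ in batches. An insertion that brings a batch has $v\in A$, and $B$ lies in the subtree of one member of the group. So the batch has size $m(B)\le\nu_{v,h}$.

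Say that this insertion *serves* the group if at least $2^{-9}h\nu_{v,h}$ of those nodes had already arrived. The other batches have total size at most $(2^{-9}h+1)\nu_{v,h}\le2^{-8}h\nu_{v,h}$. Summing over the family and using (8) and (9), we obtain

$$\sum_{\text{insertions}}\ \sum_{(v,h)\text{ served}}h^\gamma m(B)\ \ge\ \Psi_\gamma/64-2^{10}n\log n.\tag{10}$$

Fix an insertion that serves the groups $(v_1,h_1),\dots,(v_k,h_k)$, where $k\ge1$. The $v_i$ are distinct ancestors of $B$, which we list from the lowest to the highest. Write $\nu_i=\nu_{v_i,h_i}$. Let $u_i$ be the child of $v_i$ toward $B$, and let $a_i$ count the limb nodes of $A$ below $v_i$. Then

$$m(A)\ge a_i\ge2^{-9}h_i\nu_i\ge2\nu_i\ge2n_{u_i}.\tag{11}$$

The component $A$ contains the core node $v_1$. The set $B$ and every limb that meets it lie in the subtree of $u_1$, which has at most $m(A)/2$ nodes by (11). Hence the insertion is exposed.

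Moreover, $v_{i-1}$ lies in the subtree of $u_i$, so $a_{i-1}\le n_{u_i}\le a_i/2$. Inequality (11) also gives $h_i\le2^9a_i/m(B)$. Summing a geometric series,

$$\sum_{i=1}^kh_i^\gamma\,m(B)\le2^9m(B)^{1-\gamma}\sum_{i=1}^ka_i^\gamma\le2^{11}m(A)^\gamma m(B)^{1-\gamma}.$$

Substituting this into (10) proves the claim. ∎

We can now state the main result.

**Theorem 1.** *For every tree $G$ with $n\ge2$ nodes and every choice of root,*

$$D(G)=\Theta\Big(n\log n+\sum_ur_un_u\Big),\qquad R(G)=\Theta\Big(n\log n+\sum_u\sqrt{r_u}\,n_u\Big),$$

*with absolute constants. The two versions of Algorithm 1 attain these bounds. The lower bounds hold already for unweighted least squares losses, and with breakpoints counted in place of pivots.*

*Proof.* The upper bounds are Proposition 2.

If a random instance forces expected cost $N$ on every order, then for each distribution on orders some fixed instance forces expected cost at least $N$. Every order costs at least $n-1$, so Proposition 4 gives $D(G)\ge R(G)\ge c\,n\log n$ for all $n\ge2$, with an absolute constant $c>0$.

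The family in Lemma 8 does not depend on the order. Lemma 5 and Proposition 5 therefore give

$$D(G)\ge\tfrac18\big(2^{-17}\Psi_1-n\log n\big),\qquad R(G)\ge\tfrac1{36}\big(2^{-17}\Psi_{1/2}-n\log n\big).$$

Combining each of these with the bound $c\,n\log n$ completes the proof. ∎

On a star, $\Psi_{1/2}=\Theta(n^{3/2})$. So the uniformly random order of Proposition 1, which does not even look at the tree, is optimal in the worst case over all trees.

Theorem 1 concerns changes of the active set rather than arithmetic operations, and it does not improve the running time of [8] for piecewise quadratic losses. Since the number of pivots is the distance between consecutive optimal active sets, its lower bounds apply to every method that maintains these sets explicitly.

## 4 Conclusion

We have determined, for every tree, how much the insertion order can reduce the number of pivots in the recursion for problem (1) when the order is fixed before the data. Each connected order is quadratic in the worst case. The best deterministic and randomized orders cost $\Theta(n\log n+\Psi_1)$ and $\Theta(n\log n+\Psi_{1/2})$. For orders that may inspect the data, the Appendix gives $O(n\log n)$ on all trees and $O(n)$ on chains. We do not know whether such orders can achieve $O(n)$ on every tree.

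## 5 Appendix

### 5.1 Orders that depend on the data

Both terms of the lower bound in Theorem 1 rely on the order being chosen in advance.

**Proposition 6.** *An order chosen from the current solutions can achieve cost at most $n+14n\log n$ on every tree, and at most $5(n-1)$ on a chain.*

*Proof.* For a tree, modify Step 2 of Algorithm 1. Let $\alpha$ be the value of the isolated node $v$, and let $\beta_u$ be the value of its light child $u$ after Step 1. First attach the children with $\beta_u\ge\alpha$, in increasing order of $\beta_u$. Then attach the others, in decreasing order.

Attaching $u$ adds to $g_v$ a nondecreasing function that vanishes at $\beta_u$. So the new $x_v$ lies between the old $x_v$ and $\beta_u$. Consequently $x_v$ is nondecreasing in the first phase and nonincreasing in the second.

By Lemma 2, an edge in the branch of $u$ pivots at most twice when $u$ is attached, and afterwards at most twice per phase. By (7), Step 2 makes at most $6n\log n$ pivots overall. The bound for Step 3 is unchanged.

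On a chain, we use a rule in the spirit of least-element methods for complementarity problems [10]. First insert any missing edge with $x_k>x_{k+1}$, as long as one exists. Such an insertion weakly lowers $x_k$ and weakly raises $x_{k+1}$. By Lemma 2, $\operatorname{sign}(x_{i+1}-x_i)$ can then only decrease on the edges already present.

Afterwards every missing edge has $x_k\le x_{k+1}$. Insert these edges in any order. Each insertion weakly raises its left component and weakly lowers its right component. So the inequality persists on the other missing edges, and the signs on present edges can only increase. Each edge therefore pivots at most four times in all. ∎

For classical isotonic regression, the first phase of the chain rule is the PAVA.

### 5.2 An illustration of the effect of the order

Take a star with center $0$, leaves $1,\dots,4$, and least squares responses $(y_0,\dots,y_4)=(-9,1,2,18,-18)$. Impose $x_0\le x_1$, $x_0\le x_2$ and $x_0=x_3=x_4$.

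(i) Attach the leaves in the order $1,2,3,4$. After the first two insertions, $x_0=-9$. Leaf $3$ raises $x_0$ to $3$, and both inequalities become tight. Leaf $4$ lowers $x_0$ to $-3$, and both become strict again. There are four pivots.

(ii) Attach the leaves in the order $3,4,1,2$. The center reaches $-3$ before either inequality is present, and there is no pivot.

Both orders end at the optimal solution $(-3,1,2,-3,-3)$.
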